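# A Short Proof of Non-Asymptotic Bounds for Stochastic Approximation with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godichon-Baggioni, Werge and Wintenberger bound the mean squared error of stochastic gradient descent with time-varying batches on a strongly convex objective. We derive their bound, with a smaller constant, from two one-step inequalities. The error plus a constant grows at most geometrically while the steps are large, and the error minus a constant contracts afterwards. The original argument uses a monotonicity property that is missing from the statement of the theorem, and a counterexample shows that it cannot simply be dropped. Our proof covers every case in which the original argument is valid. It also gives a corrected bound for arbitrary batch sizes. A self-contained proof of the bound for the averaged estimate is included.

*Keywords:* stochastic approximation, streaming data, mini-batches, non-asymptotic bounds, averaging

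## 1. Introduction

When observations arrive in batches of changing size, it is natural to take one stochastic gradient (SG) step per batch (Robbins and Monro, 1951) and to average the iterates (Ruppert, 1988; Polyak and Juditsky, 1992). Bach and Moulines (2011) gave explicit error bounds for batches of size one, allowing large initial steps. Godichon-Baggioni, Werge and Wintenberger (2021), cited below as GWW with the numbering of their preprint, extended these bounds to varying batches. Their central result is Theorem 1, on the last iterate. Their Theorem 2 bounds the error of the average in terms of the errors of the iterates.

Both papers unroll a scalar recursion into a sum of products, cut the sum at a stability threshold and at half the horizon, and estimate the pieces. In GWW this takes five propositions. Our proof avoids the sum of products. Adding one constant to the error, or subtracting another, makes the recursion homogeneous, and we switch from one to the other at the last unstable step.

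Each device is known separately. Adding a constant is the usual proof of the discrete Grönwall lemma. Subtracting one is standard in the tradition of Chung (1954); the closest statement is Lemma 2.5 of Jiang et al. (2024), which treats recursions that contract at every step. A growth phase followed by a contraction phase appears in Bach and Moulines (2011), in GWW, and in Yang et al. (2023). Our contribution is to show that the two shifts alone give the whole bound, and to correct its range of validity.

Section 2 treats the last iterate and Section 3 the average. Section 4 shows that Theorem 1 of GWW is false for unrestricted batch sizes. The proofs are in Section 6 and Appendix A, and they use no result of GWW.

### 1.1. Strongly Convex Objectives

Let $L:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, with $C_\nabla$-Lipschitz gradient and minimizer $\theta^*$. For every $\theta$,

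$$\langle\nabla L(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad \|\nabla L(\theta)\|\le C_\nabla\|\theta-\theta^*\|. \tag{1}$$

For a random vector $X$, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

### 1.2. Problem Formulation

Batch $i$ consists of $n_i\ge1$ differentiable random functions $l_{i,1},\dots,l_{i,n_i}$. The batch sizes and the steps $\gamma_i>0$ are deterministic. With $N_t=\sum_{i=1}^t n_i$, the stochastic streaming gradient and its average are

$$\theta_i=\theta_{i-1}-\frac{\gamma_i}{n_i}\sum_{j=1}^{n_i}\nabla l_{i,j}(\theta_{i-1}),\qquad \bar\theta_t=\frac1{N_t}\sum_{i=1}^t n_i\theta_{i-1}. \tag{2}$$

Put $\delta_t=\mathbb E\|\theta_t-\theta^*\|^2$, $\Delta_t=\mathbb E\|\theta_t-\theta^*\|^4$ and $\bar\delta_t=\mathbb E\|\bar\theta_t-\theta^*\|^2$. We assume $\delta_0<\infty$.

## 2. Stochastic Streaming Gradient

Let $\mathcal F_{i-1}$ be generated by $\theta_0$ and the first $i-1$ batches. Let $\mathcal F_{i-1,j}$ be generated by $\mathcal F_{i-1}$ and $l_{i,1},\dots,l_{i,j}$. The following assumptions are those of GWW. They hold for all $i,j,\theta,\theta'$, with constants $C_l,\sigma>0$. As in that paper, they are also applied at $\mathcal F_{i-1}$-measurable arguments.

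**Assumption A1.** $\nabla l_{i,j}(\theta)$ is square-integrable and $\mathbb E[\nabla l_{i,j}(\theta)\mid\mathcal F_{i-1,j-1}]=\nabla L(\theta)$.

**Assumption A2.** $\mathbb E[\|\nabla l_{i,j}(\theta)-\nabla l_{i,j}(\theta')\|^2\mid\mathcal F_{i-1}]\le C_l^2\|\theta-\theta'\|^2$.

**Assumption A3.** $\mathbb E[\|\nabla l_{i,j}(\theta^*)\|^2\mid\mathcal F_{i-1}]\le\sigma^2$.

Fix integers $1\le m\le t$, and define for $i\le t$

$$\eta_i=\frac{2C_l^2+(n_i-1)C_\nabla^2}{n_i}\,\gamma_i,\qquad r_i=\max_{i\le j\le t}\frac{\gamma_j}{n_j}.$$

We call step $i$ *unstable* if $\eta_i>\mu$. The following condition excludes a return to instability between times $m$ and $t$:

$$\text{there are no indices } m\le i<j\le t \text{ with } \eta_i<\mu<\eta_j. \tag{3}$$

**Theorem 1.** *Suppose A1–A3 hold.*

*(i) For any steps and batch sizes satisfying (3),*

$$\delta_t\le\exp\left(-\mu\sum_{i=m}^t\gamma_i+4C_l^2\sum_{i=1}^t\frac{\gamma_i^2}{n_i}+2C_\nabla^2\sum_{i=1}^t\mathbb 1_{\{n_i>1\}}\gamma_i^2\right)\left(\delta_0+\frac{\sigma^2}{C_l^2}\right)+\frac{2\sigma^2}{\mu}\max_{m\le i\le t}\frac{\gamma_i}{n_i}. \tag{4}$$

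*(ii) For any non-increasing steps and arbitrary batch sizes, (4) holds with $\gamma_i^2/n_i$ replaced by $\gamma_ir_i$ in the exponent. In particular, (4) holds unchanged if $(\gamma_i/n_i)$ is also non-increasing.*

The bound in Theorem 1 of GWW is (4) with $m=t/2$ and with the larger constant $2\sigma^2/C_l^2$ in place of $\sigma^2/C_l^2$. Since $m$ is arbitrary here, either rounding of $t/2$ is covered.

Condition (3) is weaker than what the original proof requires. Proposition A.4 of GWW assumes that $(\eta_i)$ is decreasing, and its proof uses that $\eta_i$ stays at most $\mu$ once it has reached that level. This implies (3). The requirement is omitted from their Proposition A.5, which is deduced from A.4, and then from their theorem.

Theorem 1 gives (4) for all $t$ when the steps are non-increasing and the batches are non-decreasing. It also gives (4) for arbitrary batches as soon as $\gamma_i\le\mu/\max(2C_l^2,C_\nabla^2)$ for $m\le i\le t$.

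Finally, part (ii) can replace the original theorem in the proofs of Corollaries 1 and 2 of GWW. The first has constant batches. The second uses $\sum\gamma_i^2/n_i$ only through the upper bound $\sum\gamma_i^2$, which also bounds $\sum\gamma_ir_i$.

## 3. Averaged Stochastic Streaming Gradient

Averaging involves fourth moments and the behaviour of $L$ near $\theta^*$.

**Assumption A4.** $\mathbb E[\|\nabla l_{i,j}(\theta)-\nabla l_{i,j}(\theta')\|^4\mid\mathcal F_{i-1}]\le C_l^4\|\theta-\theta'\|^4$.

**Assumption A5.** $\mathbb E[\|\nabla l_{i,j}(\theta^*)\|^4\mid\mathcal F_{i-1}]\le\tau^4$ for some $\tau>0$.

**Assumption A6.** $\mathbb E[\nabla l_{i,j}(\theta^*)\nabla l_{i,j}(\theta^*)^\top\mid\mathcal F_{i-1}]\preceq\Sigma$ for some matrix $\Sigma$.

**Assumption A7.** $H=\nabla^2L(\theta^*)$ exists, and $\|\nabla L(\theta)-H(\theta-\theta^*)\|\le C_\delta\|\theta-\theta^*\|^2$ for some $C_\delta>0$.

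Assumptions A4 and A5 imply A2 and A3 with $\sigma=\tau$. The preprint of GWW prints A6 for the batch mean. We state it for single observations, as it is used in their equation (29) and stated in their revised version.

**Lemma 1.** *Under A1, A4 and A5, for non-increasing steps and arbitrary batch sizes,*

$$\Delta_t^{1/2}\le\exp\left(-\mu\sum_{i=m}^t\gamma_i+\sum_{i=1}^t\big(64C_l^2\gamma_ir_i+2C_\nabla^2\gamma_i^2\big)\right)\left(\Delta_0^{1/2}+\frac{\tau^2}{4C_l^2}\right)+\frac{8\tau^2}{\mu}\,r_m.$$

This plays the role of Lemma 1 of GWW. Its noise term has the same leading order, but its constants differ. It is not needed for either theorem, and serves only to make the last term of the next bound explicit.

**Theorem 2.** *Under A1–A3, A6 and A7, for any steps and batch sizes,*

$$\begin{aligned}\bar\delta_t^{1/2}\le{}&\frac{\Lambda^{1/2}}{N_t^{1/2}}+\frac1{\mu N_t}\sum_{i=1}^{t-1}\left|\frac{n_{i+1}}{\gamma_{i+1}}-\frac{n_i}{\gamma_i}\right|\delta_i^{1/2}+\frac{n_t}{\mu\gamma_tN_t}\delta_t^{1/2}+\frac{n_1}{\mu N_t}\left(\frac1{\gamma_1}+C_l\right)\delta_0^{1/2}\\&+\frac{C_l}{\mu N_t}\left(\sum_{i=1}^{t-1}n_{i+1}\delta_i\right)^{1/2}+\frac{C_\delta}{\mu N_t}\sum_{i=0}^{t-1}n_{i+1}\Delta_i^{1/2},\end{aligned}$$

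*where $\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$.*

This is the bound of Theorem 2 of GWW, with the same constants. As there, the proof is the decomposition of Polyak and Juditsky (1992). We include it for completeness and claim no new idea in it.

## 4. Counterexample

A late drop in batch size can make the iteration unstable after the exponential term of (4) has become negligible. This happens even for convex quadratic losses and the step exponent $2/3$ recommended by GWW.

**Proposition 1.** *Let $\gamma_i=i^{-2/3}$, $t=2^q$ with an integer $q\ge3$, and $m=t/2$. There are batch sizes and a one-dimensional problem satisfying A1–A3 for which $\delta_t\ge t^{-1/3}$, while the right-hand side of (4), even with $2\sigma^2/C_l^2$ in place of $\sigma^2/C_l^2$, is at most*

$$\exp\big(-t^{1/3}/2+32q+52\big)+4t^{-2/3}.$$

The last expression is $O(t^{-2/3})$ as $q\to\infty$. Thus Theorem 1 of GWW fails for unrestricted batch sizes, even if its right-hand side is multiplied by a universal constant.

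## 5. Conclusion

The streaming bound of GWW follows from one variance identity and two shifts of a scalar recursion. It holds in its original form when the iteration does not return to instability. For arbitrary batches and non-increasing steps, it holds after replacing $\gamma_i/n_i$ by its non-increasing envelope in the exponent. The same two shifts control the fourth moment.

## 6. Proofs

Write $e_i=\theta_i-\theta^*$, $h_i=\nabla L(\theta_{i-1})$ and $\xi_{i,j}=\nabla l_{i,j}(\theta_{i-1})-h_i$. By A1, the $\xi_{i,j}$ are martingale differences in lexicographic order, and

$$e_i=e_{i-1}-\gamma_ih_i-\frac{\gamma_i}{n_i}\sum_{j=1}^{n_i}\xi_{i,j}. \tag{5}$$

Jensen's inequality with A1 and A2 gives $\|\nabla L(\theta)\|\le C_l\|\theta-\theta^*\|$. Hence (1) holds with $C=\min(C_\nabla,C_l)$ in place of $C_\nabla$. By Cauchy–Schwarz, $\mu\le C$.

### 6.1. Proofs for Section 2

*Proof of Theorem 1.* Martingale differences are orthogonal, so (5) gives

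$$\mathbb E[\|e_i\|^2\mid\mathcal F_{i-1}]=\|e_{i-1}-\gamma_ih_i\|^2+\frac{\gamma_i^2}{n_i^2}\sum_{j=1}^{n_i}\Big(\mathbb E[\|\nabla l_{i,j}(\theta_{i-1})\|^2\mid\mathcal F_{i-1}]-\|h_i\|^2\Big).$$

By A2 and A3, each expectation in the sum is at most $2C_l^2\|e_{i-1}\|^2+2\sigma^2$. Expanding the first square and using (1), we obtain

$$\delta_i\le\left(1-2\mu\gamma_i+\frac{2C_l^2+(n_i-1)C^2}{n_i}\gamma_i^2\right)\delta_{i-1}+\frac{2\sigma^2\gamma_i^2}{n_i}. \tag{6}$$

For (i), use $C\le C_\nabla$ and apply Proposition A.1 below with $u_i=\delta_i$, $\nu_i=2\sigma^2\gamma_i/n_i$ and $K=\sigma^2/C_l^2$. Its hypotheses hold because $\eta_i\ge2C_l^2\gamma_i/n_i$ and $\eta_i\ge C^2\gamma_i\ge\mu^2\gamma_i$. Since $(n_i-1)/n_i\le\mathbb 1_{\{n_i>1\}}$, this gives (4).

For (ii), apply it in the same way with $\eta_i$ replaced by

$$\tilde\eta_i=C^2\gamma_i+(2C_l^2-C^2)r_i\ \ge\ \frac{2C_l^2+(n_i-1)C^2}{n_i}\gamma_i.$$

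This sequence is non-increasing, so it satisfies (3). Since $r_i=\gamma_i$ whenever $n_i=1$, we have $\tilde\eta_i\le2C_l^2r_i+C_\nabla^2\mathbb 1_{\{n_i>1\}}\gamma_i$, which gives the stated exponent. ∎

### 6.2. Proofs for Section 3

*Proof of Lemma 1.* Put $u_i=\Delta_i^{1/2}=\|e_i\|_4^2$. We may assume $u_0<\infty$. By A4, A5 and $\|h_i\|\le C_l\|e_{i-1}\|$,

$$\|\xi_{i,j}\|_4^2\le\big(2C_lu_{i-1}^{1/2}+\tau\big)^2\le8C_l^2u_{i-1}+2\tau^2.$$

Add the martingale differences in (5) one at a time, using Proposition A.2 below at each addition. With (1), this yields

$$u_i\le(1-2\mu\gamma_i+C_\nabla^2\gamma_i^2)u_{i-1}+\frac{4\gamma_i^2}{n_i}\big(8C_l^2u_{i-1}+2\tau^2\big).$$

Apply Proposition A.1 with the non-increasing sequence $C_\nabla^2\gamma_i+32C_l^2r_i$ in place of $\eta_i$, with $\nu_i=8\tau^2\gamma_i/n_i$, and with $K=\tau^2/(4C_l^2)$. ∎

*Proof of Theorem 2.* Put $w_i=n_i/\gamma_i$ and $\zeta_{i,j}=\xi_{i,j}-\nabla l_{i,j}(\theta^*)$. Multiply (5) by $w_i$ and sum by parts over $i\le t$:

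$$\begin{aligned}N_tH(\bar\theta_t-\theta^*)={}&-\sum_{i,j}\nabla l_{i,j}(\theta^*)+\Big[w_1e_0-w_te_t+\sum_{i=1}^{t-1}(w_{i+1}-w_i)e_i\Big]\\&-\sum_{i,j}\zeta_{i,j}-\sum_{i=1}^tn_i(h_i-He_{i-1}).\end{aligned} \tag{7}$$

Orthogonality and A6 give $\|H^{-1}\sum_{i,j}\nabla l_{i,j}(\theta^*)\|_2^2\le N_t\Lambda$.

The $\zeta_{i,j}$ are the martingale differences obtained by conditionally centering $\nabla l_{i,j}(\theta_{i-1})-\nabla l_{i,j}(\theta^*)$. Thus $\|\zeta_{i,j}\|_2^2\le C_l^2\delta_{i-1}$ by A2, and

$$\Big\|\sum_{i,j}\zeta_{i,j}\Big\|_2\le C_l\Big(\sum_{i=1}^tn_i\delta_{i-1}\Big)^{1/2}\le C_ln_1\delta_0^{1/2}+C_l\Big(\sum_{i=1}^{t-1}n_{i+1}\delta_i\Big)^{1/2}.$$

Finally, $\|h_i-He_{i-1}\|_2\le C_\delta\Delta_{i-1}^{1/2}$ by A7. Multiply (7) by $H^{-1}/N_t$ and apply the triangle inequality for $\|\cdot\|_2$, using $\|H^{-1}\|\le1/\mu$ on every term except the first. ∎

### 6.3. Proofs for Section 4

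*Proof of Proposition 1.* Take $\theta_0=0$ and $C_l^2=1+2t^{4/3}$. Let $n_i=t^2$ for $i<t-q$, and $n_i=1$ otherwise. Set

$$l_{i,j}(\theta)=\tfrac12A_{i,j}\theta^2-\varepsilon_{i,j}\theta,$$

where all the variables are independent, $\varepsilon_{i,j}$ is a uniform sign, and $A_{i,j}$ equals $C_l^2$ with probability $C_l^{-2}$ and $0$ otherwise. Then $\mathbb EA_{i,j}=1$ and $\mathbb EA_{i,j}^2=C_l^2$. Hence $L(\theta)=\theta^2/2$, and A1–A3 hold with $\mu=C_\nabla=\sigma=1$. By independence,

$$\delta_i=\left((1-\gamma_i)^2+\frac{2t^{4/3}\gamma_i^2}{n_i}\right)\delta_{i-1}+\frac{\gamma_i^2}{n_i}.$$

Since $\gamma_i^2\ge t^{-4/3}$ for $i\le t$, we have $\delta_{t-q}\ge t^{-4/3}$, and each of the next $q$ steps at least doubles the error. Therefore $\delta_t\ge2^qt^{-4/3}=t^{-1/3}$.

For the right-hand side of (4), we have $\sum_{i=t/2}^t\gamma_i\ge t^{1/3}/2$, $\sum_{i\ge1}\gamma_i^2\le4$, and

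$$C_l^2\sum_{i=1}^t\frac{\gamma_i^2}{n_i}\le3t^{4/3}\big(4t^{-2}+(q+1)(t/2)^{-4/3}\big)\le8q+11.$$

Moreover $\delta_0+2\sigma^2/C_l^2\le1$, and the last term of (4) is at most $2(t/2)^{-2/3}\le4t^{-2/3}$. Substituting these estimates gives the claim. ∎

## A. Technical Proofs

The first proposition takes the place of all five propositions in the appendix of GWW. Empty sums equal $0$ and empty products equal $1$.

**Proposition A.1.** *Let $\mu,K,\gamma_i>0$ and $u_i,\nu_i\ge0$. Suppose that $(\eta_i)$ is any sequence satisfying (3), and that for $1\le i\le t$,*

$$u_i\le(1-2\mu\gamma_i+\eta_i\gamma_i)u_{i-1}+\nu_i\gamma_i,\qquad\nu_i\le K\eta_i,\qquad\mu^2\gamma_i\le\eta_i.$$

*Then, with $M=\mu^{-1}\max_{m\le i\le t}\nu_i$,*

$$u_t\le\exp\left(-\mu\sum_{i=m}^t\gamma_i+2\sum_{i=1}^t\eta_i\gamma_i\right)(u_0+K)+M.$$

*Proof.* Let $k$ be the last index in $\{m,\dots,t\}$ with $\eta_k>\mu$, or $k=m-1$ if there is none. For $i\le k$ use $\nu_i\le K\eta_i$. For $i>k$ use $\eta_i\le\mu$ and $\nu_i\le\mu M$. The recursion gives

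$$\begin{aligned}u_i+K&\le(1+\eta_i\gamma_i)(u_{i-1}+K)&&(1\le i\le k),\\ u_i-M&\le(1-\mu\gamma_i)(u_{i-1}-M)&&(k<i\le t).\end{aligned}$$

The factors are non-negative, because $\mu\gamma_i\le\eta_i/\mu\le1$ for $i>k$. Iterate both lines, join them by $u_k-M\le u_k+K$, and use $1+x\le e^x$:

$$u_t-M\le\exp\left(-\mu\sum_{i=k+1}^t\gamma_i+\sum_{i=1}^k\eta_i\gamma_i\right)(u_0+K).$$

By (3), $\eta_i\ge\mu$ for $m\le i\le k$. Adding $\sum_{i=m}^k(\eta_i-\mu)\gamma_i\ge0$ to the exponent gives the claim. ∎

The second proposition is used only for Lemma 1. It is a non-sharp form of the two-smoothness of $L^4$ (Pinelis, 1994; Rio, 2009). The expansion in its proof is the one behind equation (19) of GWW.

**Proposition A.2.** *If $X,Y$ are random vectors with finite fourth moments and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$.*

*Proof.* Square $\|X\|^2+2\langle X,Y\rangle+\|Y\|^2$, then use Cauchy–Schwarz and $2\|X\|\|Y\|\le\|X\|^2+\|Y\|^2$:

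$$\|X+Y\|^4\le\|X\|^4+4\|X\|^2\langle X,Y\rangle+8\|X\|^2\|Y\|^2+3\|Y\|^4.$$

The second term has mean zero, and $\mathbb E[\|X\|^2\|Y\|^2]\le\|X\|_4^2\|Y\|_4^2$. The expectation is therefore at most $(\|X\|_4^2+4\|Y\|_4^2)^2$. ∎
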